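\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\cube}{\{\pm1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Contrastive PAC Learning under the $\ell_1$-Distance Is Hard,\\ Even When All Negatives Are Far}
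\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen (2025) showed that linear representations can be PAC learned efficiently from large-margin contrastive samples under the $\ell_2$-distance, and expected an extension to the $\ell_1$-distance. We give a strong negative answer. Fix $1\le p<2$, and suppose that under the target $\ell_p$-distance on $\R^d$, every negative example is $K$ times farther from its anchor than the positive example. We prove that statistical query learners still need superpolynomial complexity for every $K=d^{o(1)}$. Assuming near-exponential hardness of learning parity with noise (LPN), no polynomial-time algorithm reaches error $0.49$ even for $K=\exp((\log d)^{c})$. Both results hold for noiseless data and arbitrary output hypotheses. The main tool is a factorization of the parity of $n$ bits into two Boolean functions, each close in $L_p$ to a polynomial of degree $n^{1-c}$. We also classify all finite $p\geq 1$ under the large-margin condition alone: assuming polynomial hardness of LPN, an efficient learner exists exactly when $p$ is an even integer.
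\end{abstract}

\section{Introduction}

In contrastive learning, a learner sees an anchor $x$ and two further examples $y$ and $z$, and is told which of the two is closer to $x$ under an unknown representation. The closer example is called positive and the other negative. The task is to predict such comparisons on new triples.

The statistical side of this problem is well developed. Generalization bounds for contrastive losses go back to \cite{arora}. Alon et al.\ \cite{alon} placed the problem in the PAC framework and found that, on a finite domain, the $\ell_p$-distances for all integers $p$ have essentially the same sample complexity. They also studied triples whose two distances differ by a multiplicative factor, and the optimal Euclidean bound for that model was obtained in \cite{aclm}.

Less is known about computation. Fitting an embedding to inconsistent triples is hard under the Unique Games Conjecture \cite{acl}, and there are hardness results for finding local optima of triplet losses \cite{yan,vx}. These concern particular optimization problems, and do not exclude a learner that solves a different one. Indeed, Shen \cite{shen} replaced a non-convex program by a semi-definite relaxation, and so obtained an efficient PAC learner for linear representations under the $\ell_2$-distance and a large-margin condition. The first open question of \cite{shen} is whether other distances can be handled too. A positive answer was expected there for $\ell_1$.

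We study this question in the setting of \cite{shen}, with norms bounded by polynomials in the dimension. Fix a real $p\ge1$. For $W\in\R^{d'\times d}$ let
\begin{equation}
g_W(x,y,z):=\norm{Wx-Wz}_p^p-\norm{Wx-Wy}_p^p .
\end{equation}

\begin{definition}[Separated contrastive distributions]\label{def:class}
For $K\ge1$, let $\calD_p(d,K)$ be the set of distributions $D$ of samples $(x,y,z,b)$, with $x,y,z\in[-1,1]^d$ and $b\in\cube$, that have the following property. There is a matrix $W\in[-1,1]^{d'\times d}$ with $d'\le d$ such that, almost surely,
\begin{enumerate}
\item (large margin) $b\cdot g_W(x,y,z)\ge1$;
\item (separation) the larger of $\norm{Wx-Wy}_p$ and $\norm{Wx-Wz}_p$ is at least $K$ times the smaller.
\end{enumerate}
\end{definition}

The error of a hypothesis $\hat h$ is $\err_D(\hat h):=\Pr_D(\hat h(x,y,z)\ne b)$. A \emph{weak learner} for $\calD_p(d,K)$ receives independent samples from any $D$ in the class and, with probability at least $2/3$, outputs a hypothesis of error at most $0.49$. The hypothesis may have any form, and the time to evaluate it counts towards the running time.

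For $K=1$ the second condition is empty, and \cite{shen} learns $\calD_2(d,1)$ in polynomial time. Increasing $K$ makes the problem easier. At $K=100$, for example, the learner never faces a close call, and it suffices to learn the target distance up to a factor of $9$. One might therefore expect some relaxation to succeed for large $K$, even if exact learning is hard.

\subsection{Main results}

We show that for $\ell_1$, and for every $p<2$, a large separation does not make the problem tractable. Below, $c>0$ depends only on $p$.

\begin{theorem}[Theorems~\ref{thm:lpn} and~\ref{thm:sq}, informal]\label{thm:informal}
Fix $1\le p<2$.
\begin{enumerate}
\item Unless LPN on $N$ bits can be solved in time $2^{O(N^{1-c})}$, no algorithm weakly learns $\calD_p(d,K)$ in time $d^{(\log d)^c}$, even for $K=\exp((\log d)^c)$.
\item Unconditionally, once $\log d/\log K$ exceeds a constant and $K\geq2$, every statistical query (SQ) weak learner for $\calD_p(d,K)$ has complexity at least $d^{(\log d/\log K)^c}$. This is superpolynomial for every such $K=d^{o(1)}$.
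\end{enumerate}
\end{theorem}

The obstruction is computational, since polynomially many samples suffice. Some restriction on $K$ is necessary, since the Euclidean algorithm of \cite{shen} succeeds for $K\ge2d^{1/p-1/2}$. Both facts are shown in Remark~\ref{rem:easy}. The SQ bound also bears on the question in \cite{shen} about better surrogate losses. For $p<2$ it excludes efficient learning by any method, convex or not, that uses the data only through inverse-polynomially accurate averages of bounded losses and gradients.

The same reduction, with a much simpler ingredient, settles the large-margin problem for every finite $p$.

\begin{theorem}[Theorem~\ref{thm:dichotomy}, informal]
Assume that LPN has no polynomial-time algorithm. For $1\le p<\infty$, the class $\calD_p(d,1)$ is learnable in polynomial time if and only if $p$ is an even integer.
\end{theorem}

For $p=1$ the function $g_W$ is a one-hidden-layer ReLU network, so the closest earlier lower bounds are those for intersections of halfspaces and shallow networks \cite{ks,dv}. The hardness half of the classification is in their spirit, and in that of the reductions from noisy parity in \cite{kkms,gkk}. Such constructions give a small additive gap between two large distances. Theorem~\ref{thm:informal} requires one distance to be negligible compared with the other on every sample. We know of no earlier superpolynomial lower bound for improper $\ell_1$ contrastive learning even at $K=2$.

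\subsection{Overview of our techniques}

Let $\chi$ be the parity of $n$ bits. Suppose that $P$ is a polynomial of degree $t$ such that $|P|^p$ is correlated with $\chi$. As in \cite{ks,daniely}, we map each bit string to its monomials of degree at most $t$, which makes $P$ a linear function. We concatenate many such feature vectors and place one copy of $P$ in each row of $W$. The $p$-th power of the distance is then a sum of independent values of $|P|^p$, so it reveals whether the strings tend to have even or odd parity.

The difficulty is to get a large ratio of distances while keeping $d=2^{o(n)}$. For $p=1$, the sum of the bits gives a ratio of only $1+\Theta(1/n)$. Raising this to $2$ by tensor powers takes degree $\Omega(n)$, and then a polynomial-time learner can try all parities. For $p=2$ the goal is impossible, because $P^2$ is orthogonal to $\chi$ whenever $t<n/2$.

For $p<2$ we construct a Boolean function $f$ such that both $f$ and $\chi f$ are close in $L_p$ to polynomials of degree $o(n)$. The sum of the two polynomials approximates $(1+\chi)f$, so almost all of its $L_p$ mass lies on strings of even parity. We start from a function on $m$ bits for which both degrees are slightly below $m/2$. We then use it to combine a family of functions indexed by the integers. The approximation of $f$ drifts towards small indices, and that of $\chi f$ drifts towards large indices. Each round lowers both relative degrees by a constant factor. The recursion is reminiscent of Valiant's amplification \cite{valiant}.

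It is known that approximation in $L_p$ for $p<2$ can escape the limits imposed by orthogonality. Malykhin \cite{malykhin} discusses this for the Walsh system, where it is closely tied to the non-rigidity theorem of Alman and Williams \cite{aw}. A related phenomenon is the recent counterexample \cite{heat}, for $1<p<2$, to the heat smoothing conjecture of Mendel and Naor \cite{mn}. Our reduction needs a single function that is close to both extreme ends of the Fourier spectrum. We construct it directly and do not use those results.

\subsection{Roadmap}

Section~\ref{sec:setup} fixes notation and the two computational models. Section~\ref{sec:main} proves the factorization, the lower bounds and the classification, in that order. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:setup}

The exponent $p$ is fixed, and all constants may depend on it. Logarithms are natural. Appending zero coordinates turns a member of $\calD_p(d_0,K)$ into a member of $\calD_p(d,K)$ for any $d\ge d_0$.

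Cubes $\cube^n$ carry the uniform measure. For a function $f$ on a cube we write $\norm f:=(\EXP|f|^p)^{1/p}$, and we use the same symbol for operator norms between such spaces. Applying one factor at a time and using Fubini's theorem gives
\begin{equation}\label{eq:tensor}
\norm{A_1\otimes\dots\otimes A_m}\le\norm{A_1}\cdots\norm{A_m}.
\end{equation}
For $I\subset[n]$ let $\chi_I(\xi):=\prod_{i\in I}\xi_i$, and let $\chi:=\chi_{[n]}$. For real $t\ge0$ define
\[
\dist_t(f):=\min\{\norm{f-P}:\deg P\le t\}.
\]
In Section~\ref{subsec:factor}, some variables are declared \emph{auxiliary}. They are averaged over in the norm, but they do not count towards the degree and are not included in $\chi$.

The problem $\LPN_N$ is the decision version of learning parity with noise rate $1/4$ \cite{bfkl}. An algorithm may draw independent samples from a distribution on $\cube^N$. This distribution is either uniform or has density $1+\frac12\chi_I$ for an unknown set $I$ containing $N$; the last coordinate is the noisy label. The algorithm must decide which case holds, with success probability at least $2/3$ in each case. The fastest algorithm we know of takes time $2^{O(N/\log N)}$ \cite{bkw}. \emph{Near-exponential hardness} is the assumption that time $2^{O(N^{1-\epsilon})}$ is impossible for every $\epsilon>0$.

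An SQ learner \cite{kearns} has no direct access to samples. It adaptively submits functions $\psi$ from samples to $[-1,1]$, and receives values within a tolerance of $\EXP_D\psi$. It must succeed for all valid answers. It has \emph{complexity} $T$ if it makes at most $T$ queries, each with tolerance at least $1/T$. Its computation is unrestricted.

\section{Reductions and Hardness Guarantees}\label{sec:main}

All of our reductions start from the following object.

\begin{definition}[Witness]
A \emph{$(t,\beta)$-witness on $n$ bits} is a real polynomial $P$ on $\cube^n$ with $\deg P\le t$, $\norm P=1$ and $\EXP[\chi|P|^p]\ge\beta$.
\end{definition}

\begin{lemma}\label{lem:restrict}
If there is a $(t,\beta)$-witness on $n$ bits, there is one on $k$ bits for every $1\le k\le n$.
\end{lemma}
\begin{proof}
For $v\in\cube^{n-k}$ put $P_v(\xi):=P(\chi(v)\xi_1,\xi_2,\dots,\xi_k,v)$. The argument of $P$ has parity $\chi(\xi)$, so $\EXP_v\EXP_\xi[(\chi-\beta)|P_v|^p]\ge0$. Hence the inner expectation is nonnegative for some $v$ with $P_v\ne0$. Normalize this $P_v$.
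\end{proof}

\subsection{Factoring parity}\label{subsec:factor}

Throughout this subsection $1\le p<2$. We use the constants
\begin{equation}\label{eq:constants}
\gamma:=\frac{2-p}{256},\quad \lambda:=1+2\gamma,\quad \rho:=1-\gamma^2,\quad \alpha:=\frac{\gamma^2}{\lambda},\quad \eta:=\frac{\alpha}{100}.
\end{equation}

\subsubsection{A gadget with a small saving}

For odd $m$ and $r\in\cube^m$, define
\[
q_m(r):=\sqrt2\cos\Big(\frac\pi4(r_1+\dots+r_m)\Big).
\]
The sum of the coordinates is odd, so $q_m$ takes values in $\cube$.

\begin{lemma}\label{lem:gadget}
As $m\to\infty$ through the odd integers, both $\dist_{(1/2-\gamma)m}(q_m)$ and $\dist_{(1/2-\gamma)m}(\chi q_m)$ tend to $0$.
\end{lemma}
\begin{proof}
Let $F(r):=\prod_{j=1}^m\big((1+ir_j)/\sqrt2\big)$. Then $q_m=\sqrt2\,\mathrm{Re}\,F$. Since $\chi F=i^m\overline F$, we also have $\chi q_m=\sqrt2\,\mathrm{Re}(i^m\overline F)$. It therefore suffices to approximate $F$ by a complex polynomial.

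Let $\omega=Re^{i\theta}$ with $1\le R\le2$, and put $u:=2R\sin\theta/(1+R^2)$. Then $|u|\le1$ and $u^2\ge\frac12\sin^2\theta$. For a single sign $r_1$ we have $|1+i\omega r_1|^2=(1+R^2)(1-ur_1)$. Because $p<2$, the coefficients $\binom{p/2}{2k}$ are negative for all $k\ge1$. Thus
\[
\frac{(1-u)^{p/2}+(1+u)^{p/2}}2\le1-\frac{p(2-p)}8u^2 ,
\]
and consequently
\[
\log\Big\lVert\frac{1+i\omega r_1}{\sqrt2}\Big\rVert\le\frac12\log\frac{1+R^2}2-16\gamma\sin^2\theta .
\]
Moreover, $\mathrm{Re}(1-\omega^2)=1-R^2+2R^2\sin^2\theta\le1-R^2+8\sin^2\theta$. Hence
\[
\log\Big\lVert e^{2\gamma(1-\omega^2)}\,\frac{1+i\omega r_1}{\sqrt2}\Big\rVert\le\frac12\log\frac{1+R^2}2-2\gamma(R^2-1).
\]
At $R=1$ the right side vanishes and has derivative $\frac12-4\gamma$. Fix $R\in(1,2]$ for which it is at most $(\frac12-2\gamma)\log R$.

Now expand the entire function
\[
G(\omega):=e^{2\gamma m(1-\omega^2)}\prod_{j=1}^m\frac{1+i\omega r_j}{\sqrt2}=\sum_{k\ge0}G_k\,\omega^k .
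\]
Each $G_k$ is a polynomial in $r$ of degree at most $k$, and $G(1)=F$. By independence, $\norm{G(\omega)}\le R^{(1/2-2\gamma)m}$ on the circle $|\omega|=R$. Cauchy's estimate gives $\norm{G_k}\le R^{(1/2-2\gamma)m-k}$. So the terms with $k>(\frac12-\gamma)m$ have total norm at most $R^{-\gamma m}/(1-1/R)$, which tends to $0$.
\end{proof}

\subsubsection{Amplifying the saving}

To keep errors from accumulating in a recursion, we track the approximation error at all multiples of a given degree.

\begin{definition}[Cost]
A function $f$ has \emph{cost} $a>0$ if $\dist_{sa}(f)\le\eta^s$ for every integer $s\ge1$.
\end{definition}

Let $f_0,f_1$ be $\cube$-valued functions on the same cube. Take independent points $w_1,\dots,w_m$ of that cube and new auxiliary signs $\sigma_1,\dots,\sigma_m$. For $q:\cube^m\to\R$ define
\begin{equation}\label{eq:subst}
q[f_0,f_1]:=q(r)\prod_{i=1}^mf_0(w_i),\qquad\text{where } r_i:=\sigma_if_0(w_i)f_1(w_i).
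\end{equation}
The $r_i$ are independent uniform signs, so $q\mapsto q[f_0,f_1]$ is a linear isometry. It sends $\chi_T$ to $\prod_{i\in T}\sigma_if_1(w_i)\prod_{i\notin T}f_0(w_i)$. Thus the degree of $q$ limits how many copies of $f_1$ occur in each term.

\begin{lemma}\label{lem:subst}
Suppose that $f_0,f_1$ have costs $a_0\le a_1$. Let $m\ge1$, let $q$ have degree at most $k\in[0,m]$, and let $j\ge0$ be real. Then
\[
\dist_{(m-k)a_0+(k+j)a_1}\big(q[f_0,f_1]\big)\le2^{-j}e^{20\eta m}\norm q .
\]
\end{lemma}
\begin{proof}
For $l\in\{0,1\}$, take differences of successive approximants to write $f_l=\sum_{s\ge0}f_{l,s}$, where
\[
\deg f_{l,s}\le(s+1)a_l,\qquad \norm{f_{l,0}-f_l}\le\eta,\qquad \norm{f_{l,s}}\le2\eta^s\quad(s\ge1).
\]
On functions $u+vr_1$ of one sign, with $u,v\in\R$, define
\[
A(u+vr_1):=uf_0+v\sigma f_1,\qquad A_s(u+vr_1):=uf_{0,s}+v\sigma f_{1,s}.
\]
The operator $A=\sum_sA_s$ is an isometry. Since $|u|,|v|\le\norm{u+vr_1}$, we have $\norm{A_0}\le1+2\eta$, and $\norm{A_s}\le4\eta^s$ for $s\ge1$. Hence $\sum_s2^s\norm{A_s}\le1+20\eta$.

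Expand
\[
q[f_0,f_1]=A^{\otimes m}q=\sum_{s_1,\dots,s_m\ge0}(A_{s_1}\otimes\dots\otimes A_{s_m})q .
\]
The term indexed by $s_1,\dots,s_m$ has degree at most $(m-k)a_0+ka_1+a_1\sum_is_i$. Keep the terms with $\sum_is_i\le j$. By \eqref{eq:tensor}, the others have total norm at most
\[
\norm q\sum_{s_1,\dots,s_m}2^{s_1+\dots+s_m-j}\prod_i\norm{A_{s_i}}\le2^{-j}(1+20\eta)^m\norm q . \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
There is an odd $m\ge3$, depending only on $p$, with the following property. If $f_0$ has cost $a/\lambda$, $f_1$ has cost $a\lambda$, and $q\in\{q_m,\chi q_m\}$, then $q[f_0,f_1]$ has cost $\rho ma$.
\end{lemma}
\begin{proof}
Put $t:=\rho ma$. We must bound $\dist_{st}(q[f_0,f_1])$ by $\eta^s$ for every $s\geq1$.

For $s=1$, let $q'$ be a best approximant of $q$ of degree at most $k:=(\frac12-\gamma)m$. Apply Lemma~\ref{lem:subst} to $q'$ with $j:=\alpha m$. By \eqref{eq:constants}, the resulting degree is
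\[
ma\Big(\frac{1/2+\gamma}{\lambda}+\Big(\frac12-\gamma\Big)\lambda+\alpha\lambda\Big)=ma\Big(\frac12+\frac12-2\gamma^2+\gamma^2\Big)=t .
\]
Since \eqref{eq:subst} is an isometry,
\[
\dist_t(q[f_0,f_1])\le\norm{q-q'}+2^{-\alpha m}e^{\alpha m/5}\norm{q'} .
\]
The right side does not depend on $a$, $f_0$ or $f_1$. By Lemma~\ref{lem:gadget} it is at most $\eta$ for large $m$.

For $s\ge2$, apply Lemma~\ref{lem:subst} to $q$ itself, with $k=m$ and $j=sm/4$. The degree is $(1+s/4)ma\lambda\le\frac34sma\lambda\le st$. The error is at most $2^{-sm/4}e^{20\eta m}\le2^{-sm/8}$. This is at most $\eta^s$ once $2^{-m/8}\le\eta$.
\end{proof}

\begin{theorem}[Factorization of parity]\label{thm:factor}
For every $1\le p<2$ there is an integer $C\ge1$ with the following property. Whenever $0<\tau\le\frac12$ and $\tau^Cn\ge1$, there is a function $f:\cube^n\to\cube$ with
\[
\dist_{\tau n}(f)+\dist_{\tau n}(\chi f)\le\exp(-2\tau^Cn).
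\]
\end{theorem}
\begin{proof}
Fix $m$ from Lemma~\ref{lem:step}. For $\ell\ge0$ and $j\in\mathbb Z$ we define a $\cube$-valued function $f_{\ell,j}$ with $m^\ell$ non-auxiliary variables. All functions of the same level $\ell$ share one domain. Set
\[
f_{0,j}(\xi):=\begin{cases}\xi,&j\ge0,\\1,&j<0,\end{cases}\qquad\quad f_{\ell+1,j}:=q_m[f_{\ell,j-1},f_{\ell,j+1}].
\]
We claim that
\begin{equation}\label{eq:invariant}
f_{\ell,j}\text{ has cost }(\rho m)^\ell\lambda^{j},\qquad \chi f_{\ell,j}\text{ has cost }(\rho m)^\ell\lambda^{-j}.
\end{equation}
For $\ell=0$, each function has degree at most its claimed cost.

Suppose that \eqref{eq:invariant} holds at level $\ell$. The first assertion at level $\ell+1$ is Lemma~\ref{lem:step} with $a=(\rho m)^\ell\lambda^j$. For the second, let $r_i=\sigma_if_{\ell,j-1}(w_i)f_{\ell,j+1}(w_i)$ as in \eqref{eq:subst}. Then $f_{\ell,j-1}(w_i)=\sigma_ir_if_{\ell,j+1}(w_i)$. Also, $r_i$ is unchanged if the two functions are swapped and both are multiplied by $\chi$. Therefore
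\[
\chi f_{\ell+1,j}=\sigma_1\cdots\sigma_m\cdot(\chi q_m)\big[\chi f_{\ell,j+1},\ \chi f_{\ell,j-1}\big].
\]
The auxiliary factor $\sigma_1\cdots\sigma_m$ does not affect cost. So Lemma~\ref{lem:step} with $a=(\rho m)^\ell\lambda^{-j}$ completes the induction.

Let $L$ be the least integer with $\rho^L\le\tau/4$, and put $n_0:=m^L$. By \eqref{eq:invariant}, both $f_{L,0}$ and $\chi f_{L,0}$ have cost $\tau n_0/4$. Since $\tau\le\frac12$, we have $n_0\le\tau^{-C_1}$ for an integer $C_1$ depending only on $p$. Set $C:=C_1+3$ and $M:=\lfloor n/n_0\rfloor$. The hypothesis $\tau^Cn\ge1$ gives
\[
n_0\le\tau^3n\le\tau n/2,\qquad M\ge8\tau^Cn-1\ge7\tau^Cn .
\]

Let $f^*$ be the product of $M$ copies of $f_{L,0}$ on disjoint sets of variables. It ignores fewer than $n_0$ of the $n$ non-auxiliary variables. Apply Lemma~\ref{lem:subst} with $M$ factors, $f_0=f_1=f_{L,0}$, $q=1$, $k=0$ and $j=M$. This gives $\dist_{\tau n/2}(f^*)\le e^{-M/2}$. The same bound holds for the product of the copies of $\chi f_{L,0}$. Multiplying that product by the ignored variables shows that $\dist_{\tau n}(\chi f^*)\le e^{-M/2}$.

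Finally, fix the auxiliary variables at random in $f^*$ and in the two approximants. By Jensen's inequality, the expected sum of the two resulting errors is at most $2e^{-M/2}\le\exp(-2\tau^Cn)$. Some fixing attains this bound.
\end{proof}

\begin{corollary}\label{cor:witness}
Under the conditions of Theorem~\ref{thm:factor}, there is a $(\tau n,\beta)$-witness on $n$ bits with $\beta=1-2\exp(-p\,\tau^Cn)$.
\end{corollary}
\begin{proof}
Let $\epsilon:=\exp(-\tau^Cn)\le1/e$. Let $Q$ be the sum of the two approximants, so that $\norm{Q-(1+\chi)f}\le\epsilon^2$. The function $(1+\chi)f$ has norm at least $1$ and vanishes where $\chi=-1$. Hence $P:=Q/\norm Q$ satisfies $\norm{P\cdot\ind{\chi=-1}}\le\epsilon^2/(1-\epsilon^2)\le\epsilon$. It follows that $\EXP[\chi|P|^p]\ge1-2\epsilon^p$.
\end{proof}

\subsection{PAC lower bounds}\label{subsec:lower}

We now turn witnesses into contrastive distributions. The construction works for every $p\ge1$. Suppose that there is a $(t,\beta)$-witness on $N$ bits, where $t\ge1$ and $\beta>0$. Fix positive integers $J,M$ and a number $\nu\in(0,1]$.

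Let $B$ be the number of subsets of $[N]$ of size at most $t$. For a tuple $\xi=(\xi^1,\dots,\xi^J)$ of points of $\cube^N$, define the feature vector
\[
\phi(\xi):=\Big(\prod_{l=1}^J\chi_{S_l}(\xi^l)\Big)_{|S_1|,\dots,|S_J|\le t}\in\cube^{B^J}.
\]
For nonempty $I\subset[N]$ and $b\in\cube$, let $\mu_I^b$ be the distribution on $\cube^N$ with density $1+b\nu\chi_I$.

Given a list $\mathbf I=(I_1,\dots,I_M)$ of nonempty sets, let $\tilde D_{\mathbf I}$ be the following distribution in dimension $d_0:=MB^J$. Draw a uniform label $b$. Independently for $1\le i\le M$, draw $\xi_i\sim(\mu_{I_i}^{b})^{\otimes J}$ and $\xi_i'\sim(\mu_{I_i}^{-b})^{\otimes J}$. Output the label $b$ with the triple
\[
x=0,\qquad y=(\phi(\xi_1'),\dots,\phi(\xi_M')),\qquad z=(\phi(\xi_1),\dots,\phi(\xi_M)).
\]
Let $D_0$ be defined in the same way, but with all $\xi_i,\xi_i'$ uniform. Under $D_0$ the label is independent of the triple.

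\begin{lemma}\label{lem:realizable}
Put $\Delta_\pm:=(1\pm\nu\beta)^J$. Suppose that $K\ge1$ and $\zeta\in(0,1]$ satisfy
\begin{equation}\label{eq:conditions}
\Delta_+-\zeta\ge K^p(\Delta_-+\zeta),\qquad\Delta_+-\Delta_-\ge3\zeta,\qquad M\ge NB^{2Jp}/\zeta^2 .
\end{equation}
Then every $\tilde D_{\mathbf I}$ is within total variation distance $2e^{-2N}$ of a distribution $D_{\mathbf I}\in\calD_p(d_0,K)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:restrict}, each nonempty $I$ has a $(t,\beta)$-witness $P_I$ in the variables indexed by $I$. Let $w_I$ be the vector of products of its Fourier coefficients, so that $\inner{w_I}{\phi(\xi)}=\prod_lP_I(\xi^l)$. Each Fourier coefficient has absolute value at most $\norm{P_I}=1$. Thus $w_I$ has entries in $[-1,1]$, and $|\inner{w_I}{\phi(\xi)}|^p\le B^{Jp}$. For $\xi\sim(\mu_I^b)^{\otimes J}$,
\[
\EXP|\inner{w_I}{\phi(\xi)}|^p=\big(1+b\nu\,\EXP[\chi_I|P_I|^p]\big)^J .
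\]
This is at least $\Delta_+$ for $b=1$, and at most $\Delta_-$ for $b=-1$.

Let $W\in[-1,1]^{M\times d_0}$ have $w_{I_i}$ in the $i$-th block of row $i$, and zeros elsewhere. Condition on $b=1$. By Hoeffding's inequality, with probability at least $1-2e^{-2N}$,
\[
\norm{Wz}_p^p\ge M(\Delta_+-\zeta)\qquad\text{and}\qquad\norm{Wy}_p^p\le M(\Delta_-+\zeta).
\]
In this event $\norm{Wz}_p\ge K\norm{Wy}_p$ and $g_W(x,y,z)\ge M\zeta\ge1$. The case $b=-1$ is symmetric. Let $D_{\mathbf I}$ be $\tilde D_{\mathbf I}$ conditioned on the two requirements of Definition~\ref{def:class}.
\end{proof}

Although the bit strings carry noisy parities when $\nu<1$, the labels of $D_{\mathbf I}$ are exactly realizable. The noise is averaged out inside the norm.

\begin{lemma}\label{lem:distinguish}
Suppose that \eqref{eq:conditions} holds with $\nu=\frac12$, and let $d\ge d_0$. A weak learner for $\calD_p(d,K)$ with running time $T\le2^N$ yields an algorithm for $\LPN_N$ with running time $\poly(T,d)$, provided $N$ is large enough.
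\end{lemma}
\begin{proof}
Use fresh input samples in place of draws from $\mu_I^{1}$. For draws from $\mu_I^{-1}$, use fresh input samples with the last coordinate negated. This requires no knowledge of $I$ or of the witness. It produces samples from $\tilde D_{(I,\dots,I)}$ in the parity case, and from $D_0$ in the uniform case. Pad them to dimension $d$. Run the learner with time limit $T$, test its hypothesis on $10^6$ fresh samples, and accept if the test error is at most $0.495$. Reject if a time limit is exceeded.

In the uniform case, the test labels are independent of the predictions, so we accept with probability below $0.01$. In the parity case, replacing all samples by samples from $D_{(I,\dots,I)}$ changes any probability by at most $2e^{-2N}(T+10^6)=o(1)$. So we accept with probability above $0.6$. Run the test twice and accept if either run does.
\end{proof}

\begin{theorem}\label{thm:lpn}
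For every $1\le p<2$ there is $c>0$ with the following property. Let $K(d):=\exp((\log d)^c)$. If $\calD_p(d,K(d))$ has a weak learner with running time $d^{(\log d)^c}$ for all large $d$, then $\LPN_N$ can be solved in time $2^{O(N^{1-c})}$.
\end{theorem}
\begin{proof}
Let $C$ be as in Theorem~\ref{thm:factor}, and put $a:=1/C$ and $c:=a/7$. For large $N$, apply Corollary~\ref{cor:witness} with $n=N$ and $\tau=N^{-a}$. Since $1-2/e>\frac14$, we obtain an $(N^{1-a},\frac14)$-witness. Here $\log B\le N^{1-a}\log(N+1)$. Choose
\[
\nu=\tfrac12,\qquad\zeta=1,\qquad J=\lceil N^{a/2}\rceil,\qquad M=NB^{4J},\qquad d=2^{\lceil N^{1-a/3}\rceil}.
\]
Then $\log d_0=O(N^{1-a/2}\log N)$, so $d_0\le d$ for large $N$. We have $\Delta_+=(9/8)^J$, $\Delta_-\le1$ and $\log K(d)\le N^c=o(J)$. Thus \eqref{eq:conditions} holds for large $N$.

The logarithm of the learner's running time is $(\log d)^{1+c}=O(N^{1-a/3+c})$, which is $O(N^{1-c})$. Lemma~\ref{lem:distinguish} completes the proof.
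\end{proof}

In the SQ model the parities may be noiseless. This lets us use the full strength of the error bound in Theorem~\ref{thm:factor}. A single query could solve for a parity shared by all blocks, so we give each block its own secret. The Fourier argument is the classical one for parities \cite{bfj}, applied block by block.

\begin{theorem}\label{thm:sq}
For every $1\le p<2$ there are $c,\Lambda_0>0$ with the following property. Let $K\ge2$ and $\Lambda:=\log d/\log K\ge\Lambda_0$. Then $\calD_p(d,K)$ has no SQ weak learner of complexity $d^{\Lambda^c}$.
\end{theorem}
\begin{proof}
All asymptotics are for $\Lambda\to\infty$ and are uniform in $K\geq2$; note that $\log d\ge\Lambda\log2$. Put
\[
c:=\frac1{8C},\qquad\tau:=\Lambda^{-4c},\qquad N:=\lceil\Lambda^{2c}\log d\rceil .
\]
Then $\tau^CN\ge\sqrt\Lambda\log K\ge\log(8K)$. Corollary~\ref{cor:witness} gives a $(\tau N,\beta)$-witness with $\beta=1-2(8K)^{-p}$.

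Take $\nu=J=1$, $\zeta=K^{-p}/4$ and $M=\lceil NB^{2p}/\zeta^2\rceil$. Since $\Delta_-\le\zeta\le\frac14$ and $\Delta_+\ge1$, condition \eqref{eq:conditions} holds. We have $\log B\le\tau N\log(e/\tau)=o(\log d)$. Also $\log K$ and $\log N$ are $o(\log d)$. Hence $d_0\le d$, and we pad all distributions to dimension $d$.

Choose $I_1,\dots,I_M$ independently and uniformly among the nonempty subsets of $[N]$. We claim that every fixed query $\psi$ satisfies
\begin{equation}\label{eq:query}
\EXP_{\mathbf I}\big|\EXP_{D_{\mathbf I}}\psi-\EXP_{D_0}\psi\big|\le2^{-N/3}.
\end{equation}
Let $H_i$ be the distribution in which the first $i$ blocks of $y$ and $z$ are drawn as in $\tilde D_{\mathbf I}$, and the others as in $D_0$. Fix $I_1,\dots,I_{i-1}$. Let $\bar\psi(b,\xi,\xi')$ be the conditional mean of $\psi$ under $H_{i-1}$, given the label $b$ and given $(\xi_i,\xi_i')=(\xi,\xi')$. This function is bounded by $1$ and does not depend on $I_i$. With $(b,\xi,\xi')$ uniform,
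\[
\EXP_{H_i}\psi-\EXP_{H_{i-1}}\psi=\EXP\Big[\bar\psi\cdot\big(b\chi_{I_i}(\xi)-b\chi_{I_i}(\xi')-\chi_{I_i}(\xi)\chi_{I_i}(\xi')\big)\Big].
\]
The right side is a signed sum of three Fourier coefficients of $\bar\psi$, and different choices of $I_i$ involve disjoint sets of coefficients. By Parseval's identity and the Cauchy--Schwarz inequality, its mean absolute value is at most $\sqrt{3/(2^N-1)}\le2\cdot2^{-N/2}$.

Sum over $i$ and use Lemma~\ref{lem:realizable}. The left side of \eqref{eq:query} is then at most $2M\cdot2^{-N/2}+4e^{-2N}$. This proves \eqref{eq:query}, because $M\le d=2^{o(N)}$.

Now consider a learner of complexity $T:=d^{\Lambda^c}=2^{o(N)}$. Fix its random coins and answer each query by its mean under $D_0$. This determines at most $T$ queries and a hypothesis $\hat h$, none of which depends on $\mathbf I$. Add the query $\ind{\hat h(x,y,z)\ne b}$, whose mean under $D_0$ is $\frac12$.

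By \eqref{eq:query}, Markov's inequality and a union bound, all these queries have means under $D_{\mathbf I}$ and $D_0$ that differ by at most $1/T$, except with probability at most $T(T+1)2^{-N/3}=o(1)$. In that event our answers are valid for $D_{\mathbf I}$, and $\err_{D_{\mathbf I}}(\hat h)\ge\frac12-1/T>0.49$.

For each $\mathbf I$, consider the oracle that returns the mean under $D_0$ whenever this is valid, and the true mean otherwise. Averaging over the coins gives a list $\mathbf I$ for which the learner fails against this oracle with probability $1-o(1)$.
\end{proof}

\begin{remark}\label{rem:easy}
Polynomially many samples suffice for every fixed $p$. Indeed, rounding the entries of $W$ to a grid of suitable spacing $1/\poly(d)$ changes $g_W$ by less than $1$. So a class of $\exp(O(d^2\log d))$ hypotheses always contains one with no error, and exhaustive search learns from $O((d^2\log d+\log\frac1\delta)/\epsilon)$ samples to error $\epsilon$ with probability $1-\delta$.

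For $p<2$ and $K\ge2d^{1/p-1/2}$, the problem is also computationally easy. Let $u$ and $v$ be the differences between the anchor and the positive and negative examples, respectively. Then
\[
\norm{Wv}_2\ge d^{1/2-1/p}\norm{Wv}_p\ge2\norm{Wu}_p\ge2\norm{Wu}_2 .
\]
Since $\norm{Wv}_p\ge1$, we get $\norm{Wv}_2^2-\norm{Wu}_2^2\ge3/(4d)$. Thus $2\sqrt d\,W$ satisfies the Euclidean large-margin condition, and the algorithm of \cite{shen} applies.
\end{remark}

\subsection{Extension to all finite exponents}

For $K=1$, a witness with $\beta=1/\poly(n)$ is enough. A linear function provides one unless $p$ is even.

\begin{lemma}\label{lem:linear}
Suppose that $p\ge1$ is not an even integer. For all large even $n$, there is a $(1,n^{-p-1})$-witness on $n$ bits.
\end{lemma}
\begin{proof}
Let $Q$ be the Taylor polynomial of the cosine of degree $2\lfloor p/2\rfloor$. Since $2\lfloor p/2\rfloor<p<2\lfloor p/2\rfloor+2$, the integral
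\[
\kappa:=\int_0^\infty(\cos\theta-Q(\theta))\,\theta^{-p-1}\,d\theta
\]
converges absolutely. Integrating the inequality $\cos\theta\le1$ repeatedly shows that the integrand does not change sign, so $\kappa\ne0$. By scaling, every real $s$ satisfies
\[
\kappa|s|^p=\int_0^\infty(\cos(\theta s)-Q(\theta s))\,\theta^{-p-1}\,d\theta .
\]

Let $S:=\xi_1+\dots+\xi_n$, with $n>p$ even. Then $\EXP[\chi\,Q(\theta S)]=0$ and $\EXP[\chi e^{i\theta S}]=(i\sin\theta)^n$. Therefore
\[
\big|\EXP[\chi|S|^p]\big|=\frac1{|\kappa|}\int_0^\infty\frac{\sin^n\theta}{\theta^{p+1}}\,d\theta=\Omega(n^{-1/2}),
\]
because $\sin^n\theta\ge\frac12$ when $|\theta-\pi/2|\le n^{-1/2}$. Also $\EXP|S|^p\le n^p$. Normalize $S$, and replace $\xi_1$ by $-\xi_1$ if the correlation is negative.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Fix $1\le p<\infty$. If $p$ is an even integer, then $\calD_p(d,1)$ can be learned to error $\epsilon$, with probability $1-\delta$, in time $\poly(d,1/\epsilon,\log(1/\delta))$. Otherwise, a polynomial-time weak learner for $\calD_p(d,1)$ yields a polynomial-time algorithm for LPN.
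\end{theorem}
\begin{proof}
Let $p$ be even, and let $w_1,\dots,w_{d'}$ be the rows of $W$. We use the tensor form of the linearization in \cite{shen}:
\[
g_W(x,y,z)=\Big\langle\sum_iw_i^{\otimes p},\ (x-z)^{\otimes p}-(x-y)^{\otimes p}\Big\rangle .
\]
The two tensors have Euclidean norms at most $d^{1+p/2}$ and $2(2\sqrt d)^p$, and the margin is at least $1$. So the Perceptron algorithm in dimension $d^p$ makes at most $4^{p+1}d^{2p+2}$ mistakes. The online-to-batch conversion \cite{littlestone} gives the required learner.

If $p$ is not even, Lemmas~\ref{lem:restrict} and~\ref{lem:linear} give a $(1,\beta)$-witness on $N$ bits with $\beta=(N+1)^{-\lceil p\rceil-1}$, for all large $N$. Here $B=N+1$. Take $J=K=1$, $\nu=\frac12$ and $\zeta=\beta/3$. Then \eqref{eq:conditions} holds with $M=\poly(N)$, so $d_0=\poly(N)$. Apply Lemma~\ref{lem:distinguish} with $d=d_0$.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:con}

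Assuming that LPN is hard, linear representations can be learned efficiently from large-margin contrastive samples under the $\ell_p$-distance exactly when $\norm{\cdot}_p^p$ is a polynomial. For $p<2$, and in particular for $\ell_1$, the difficulty does not come from close comparisons. It persists for all SQ learners at every subpolynomial separation, and for all algorithms at separation $\exp((\log d)^c)$ under near-exponential hardness of LPN.

Our results leave three gaps. First, for $p<2$ we do not know whether separation $d^{\epsilon}$ permits polynomial-time learning when $0<\epsilon<1/p-1/2$. Second, for non-even $p>2$ we prove hardness only with an inverse-polynomial relative gap. Lemma~\ref{lem:gadget} uses $p<2$, and constant separation may well be tractable above $2$. Third, our lower bounds at constant separation are quasi-polynomial, with exponents that we have not optimized. Is there a quasi-polynomial learner for $\calD_1(d,2)$, or is that problem already exponentially hard?

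\end{document}
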